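# Out Through the Saddle: A Short Proof that Correlated Latent Variables Accelerate Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bardone and Goldt (2024) showed that a single neuron trained by online SGD finds a direction hidden in the higher-order cumulants of its inputs in quasi-linear time, if the latent variable of that direction is correlated with the latent variable of a covariance spike. Their proof follows the two overlaps separately, using Hermite expansions and five technical results on single-index models. We give a short, self-contained proof, made of a second-order Taylor expansion, one martingale estimate and one induction. It needs no condition on the initial signs, allows any vanishing step size, and lowers the sufficient sample size from $d\log^2 d$ to any $n\gg d\log d$. It also gives the recovery time with its exact constant. This shows that the original range of step sizes is slightly too wide, and determines precisely the part of that range on which the conclusion holds.

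## 1. Introduction

Directions that appear only in the higher-order cumulants of the data are expensive to learn. In dimension $d$, online stochastic gradient descent (SGD) with a small step size takes about $d^3$ samples to find a spike in the fourth cumulant. A spike in the covariance costs only $d$ samples, up to logarithms (Ben Arous et al., 2021).

The main theorem of Bardone and Goldt (2024, Proposition 4) says that this gap closes when both spikes are present and their latent variables are correlated. Its proof first treats the covariance overlap, conditionally on the cumulant overlap staying positive. It then treats the cumulant overlap, with cases according to which overlap is ahead. A last step prevents either overlap from leaving the region of validity too early. These complications arise because the two overlaps drive each other, which suggests a question:

> *Is there a single quantity whose growth accounts for the recovery of both spikes?*

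There is: **the component of the overlap vector along the unstable direction of the saddle at the origin**. This component grows geometrically, and its growth controls everything else. When the latent variables are correlated, the unstable direction involves both spikes, so both are recovered together.

## 2. Results and proof idea: an informal overview

### 2.1 The mixed cumulant model and the algorithm

Fix $\beta_u,\beta_v>0$ and a joint law for the latent variables $(\lambda,\nu)$, with $\lambda\sim\mathcal N(0,1)$ and $\nu$ uniform on $\{\pm1\}$. Independently, draw a uniform label $y\in\{\pm1\}$ and noise $z\sim\mathcal N(0,I_d)$. The input is $x=z$ if $y=-1$, and

$$x=\sqrt{\beta_u}\,\lambda u+S\big(\sqrt{\beta_v}\,\nu v+z\big)\qquad\text{if }y=1 .$$

Here $u,v$ are unit vectors. The whitening matrix $S$ multiplies $v$ by $(1+\beta_v)^{-1/2}$ and is the identity on $v^\perp$. Put

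$$\rho=\frac{\beta_v}{1+\beta_v},\qquad U=(u\;\,v)\in\mathbb R^{d\times2},\qquad \xi=\big(\sqrt{\beta_u}\,\lambda,\ \sqrt\rho\,\nu\big).$$

The inputs with label $1$ are then

$$x=U\xi+Sz,\qquad S^2=I-\rho\,vv^\top. \tag{1}$$

We assume $|u\cdot v|\le d^{-1/3}$. This includes orthogonal spikes, and it holds with probability tending to one for independent uniform spikes.

The neuron $\sigma(w\cdot x)$ is trained on the correlation loss $1-y\sigma(w\cdot x)$. Starting from $w_0$ uniform on the unit sphere, each step uses a fresh sample $(x,y)$:

$$w_{t+1}=\frac{w_t+h\,g(w_t)}{|w_t+h\,g(w_t)|},\qquad g(w)=y\,\sigma'(w\cdot x)\,(I-ww^\top)x,\qquad h=\frac\delta d. \tag{2}$$

The overlaps are $\alpha_t=(\alpha_{u,t},\alpha_{v,t})=U^\top w_t$. For $i\in\{u,v\}$, let

$$\tau_i(\eta)=\inf\{t:|\alpha_{i,t}|\ge\eta\}.$$

Spike $i$ is *weakly recovered within $n$ steps* if $\mathbb P(\tau_i(\eta)\le n)\to1$ as $d\to\infty$, for some fixed $\eta>0$.

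### 2.2 Correlated latent variables tilt the unstable direction

Let $Z\sim\mathcal N(0,1)$. Near the origin, the mean increment of $\alpha_t$ is close to $hA\alpha_t$, where

$$A=\kappa\begin{pmatrix}\beta_u&c\\ c&0\end{pmatrix},\qquad \kappa=\tfrac12\mathbb E\big[(Z^2-1)\sigma(Z)\big],\qquad c=\sqrt{\beta_u\rho}\;\mathbb E[\lambda\nu].$$

For $\kappa>0$, the eigenvalues of $A$ are

$$\Lambda=\frac\kappa2\Big(\beta_u+\sqrt{\beta_u^2+4c^2}\Big)>0,\qquad \Lambda'=\kappa\beta_u-\Lambda\in(-\Lambda,0].$$

The unit eigenvector $e$ for $\Lambda$ is proportional to $(\Lambda,\kappa c)$. Therefore

$$e_u\neq0\ \text{ always},\qquad e_v\ne0\iff\mathbb E[\lambda\nu]\neq0. \tag{3}$$

### 2.3 One growing coordinate controls the whole trajectory

Subtract the accumulated noise from $\alpha_t$, and call $p_t$ and $q_t$ the coordinates of the result along and across $e$. Suppose all error terms are a small fraction of $p_t$. Then $p_t$ grows geometrically, and $|q_t|$ gains at most a small fraction of what $p_t$ gains. This in turn keeps the error terms small.

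The induction continues until $p_t$ is of order one. At that time $\alpha_t$ is nearly parallel to $e$, and (3) gives recovery.

## 3. Rigorous analysis of the perceptron: the exit time from the saddle

We use only part of Assumption 1 of Bardone and Goldt. Their conditions on the fourth Hermite coefficient and on the summability of the Hermite coefficients are not needed.

**Assumption 1.** The activation $\sigma$ is in $C^1(\mathbb R)$, $\kappa>0$, and $\mathbb E[\sigma'(w\cdot x)^8]$ is bounded uniformly in $d$ and in unit vectors $w$.

### 3.1 Learning both directions

We write $O_{\mathbb P}(a_d)$ for a random variable whose ratio to $a_d$ is bounded in probability.

**Proposition 1 (Recovery time).** *Let Assumption 1 hold, and let $\delta=\delta_d>0$ tend to zero. There is $\eta_0>0$ such that, for every fixed $\eta\in(0,\eta_0]$,*

$$\tau_u(\eta)=\frac d{\Lambda\delta}\Big(\frac12\log d+O_{\mathbb P}(1+\delta\log d)\Big).$$

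*If $\mathbb E[\lambda\nu]\ne0$, the same formula holds for $\tau_v(\eta)$.*

### 3.2 The admissible step sizes

Bardone and Goldt take $n=\theta d$ samples, with $\theta\gtrsim\log^2d$ growing at most polynomially, and

$$1/\theta\ll\delta\ll1/\sqrt\theta. \tag{4}$$

Their conclusion is that $u$ is weakly recovered within $n$ steps, and that so is $v$ when $\mathbb E[\lambda\nu]>0$, conditionally on $\alpha_{u,0}\alpha_{v,0}>0$.

Their proof also requires $n\ge Cd\log d/\delta$, which (4) does not imply. Some such condition is unavoidable. Part (b) below gives the exact one, so it proves their conclusion for every sequence $(\theta,\delta)$ in (4) for which that conclusion is true.

**Proposition 2 (Weak recovery).** *Let Assumption 1 hold, with $n=\theta d$ and $\delta\to0$. Let $i=u$, or let $i=v$ and $\mathbb E[\lambda\nu]\ne0$.*

*(a) If $\liminf\theta\delta/\log d>1/(2\Lambda)$, then spike $i$ is weakly recovered within $n$ steps.*

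*(b) If $\delta\ll1/\sqrt\theta$, then spike $i$ is weakly recovered within $n$ steps if and only if*

$$D_d:=\Lambda\theta\delta-\tfrac12\log d\longrightarrow+\infty .$$

*In this regime, $D_d\to-\infty$ implies $\max_{t\le n}|\alpha_{i,t}|\to0$ in probability.*

*All of this holds both unconditionally and conditionally on $\alpha_{u,0}\alpha_{v,0}>0$.*

For example, $\theta=\log^3d$ and $\delta=(\log d)^{-5/2}$ satisfy (4), but $D_d\to-\infty$ and neither spike is recovered. The original statement must therefore be read with the time requirement from its proof.

**Remark 3.** The choices $\delta=1/\log d$ and $\delta=1/d$ give recovery times of order $d\log^2d$ and $d^2\log d$, the rates reported by Bardone and Goldt. More generally, whenever $\theta\gg\log d$, part (a) applies with $\delta=\log d/(\Lambda\theta)$. Hence any $n\gg d\log d$ suffices.

Appendix A contains the complete proofs. Table 1 compares their ingredients with those of the original proof.

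| Task | Bardone and Goldt | This paper |
|---|---|---|
| Population drift | Multivariate Hermite series of the likelihood ratio | Taylor expansion to second order |
| Noise and normalisation | Truncation; Propositions 4.1, 4.4 and Lemmas 4.2, 4.3, 4.5 of Ben Arous et al. | One conditional expectation and Doob's inequality |
| Growth of the overlaps | Two coupled arguments, with cases | One induction |
| Recovery of both spikes | Separate bound on the speed of each overlap | Coordinates of $e$ |

*Table 1. The steps of the two proofs.*

## 4. Discussion: the speed-up as an escape from a saddle

### 4.1 Relation to the original analysis

The model and the mechanism are due to Bardone and Goldt. They identified the mixed term $\alpha_u\alpha_v$ in the loss and wrote down a heuristic differential equation for the overlaps. They also noted that the top eigenvector of the input covariance overlaps with $v$. Our contribution is to build the analysis of SGD around that eigenvector.

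They left open whether matching initial signs are essential. Proposition 1 shows that they are not. The induction needs only that $|e\cdot\alpha_0|$ is not much smaller than $d^{-1/2}$.

Avoiding the Hermite expansion also removes a restriction. That expansion requires a square-integrable likelihood ratio. For orthogonal spikes, $u\cdot x\sim\mathcal N(0,1+\beta_u)$ in the planted class, so this fails when $\beta_u\ge1$. The argument here covers every $\beta_u>0$.

### 4.2 Further related work

**Online SGD near an uninformative start.** Ben Arous et al. (2021) developed the comparison of martingale noise with the initial overlap on which we rely. Absorbing the normalisation into a one-step error is also an existing device; see Damian et al. (2023) and Dey (2026). Ren and Lee (2024) control noisy recursions for multi-index models by induction. Arnaboldi et al. (2023) compute exit times from linearised dynamics, and Dey (2026) finds the exact $d\log d$ threshold for Oja's algorithm with one Gaussian spike. Bardone et al. (2026) give an analogue of the two-spike theorem for diffusion models, again with $d\log^2d$ samples and matching signs.

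**Exit from a hyperbolic point.** For diffusions with small noise, exit along the unstable direction in logarithmic time goes back to Kifer (1981). Our induction is an elementary form of the invariant cone argument of hyperbolic dynamics (Katok and Hasselblatt, 1995). The weighted maximal inequality in Lemma 5 is of Hájek–Rényi type. The proofs below use no result from the works in this subsection.

## 5. Concluding perspectives

Fast recovery of the cumulant spike follows from the top eigenvector of a $2\times2$ matrix, and the top eigenvalue gives the recovery time. Our analysis stops at weak recovery, as does the original theorem. We have not revisited the separate lower bound for independent latent variables (Bardone and Goldt, 2024, Proposition 3). A natural next question is how the two overlaps evolve once they are of order one and the higher cumulants contribute to the drift at leading order.

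## Appendix A. Analysis of the dynamics

Constants depend only on $\sigma$, $\beta_u$, $\beta_v$, the law of $(\lambda,\nu)$ and the bound in Assumption 1, unless indicated. We take $d$ large enough that $\delta\le1$ and $h\Lambda\le1/2$.

By (1), $\mathbb E(a\cdot x)^8\le C$ whenever $|a|\le1$, and hence $\mathbb E|x|^8\le Cd^4$. Cauchy–Schwarz and Assumption 1 give, uniformly in $w$,

$$\mathbb E|U^\top g(w)|^4\le C,\qquad \mathbb E|g(w)|^4\le Cd^2. \tag{5}$$

### A.1 Expansion of the drift

**Lemma 4.** *For every unit vector $w$, with $\alpha=U^\top w$,*

$$\big|\mathbb E\,U^\top g(w)-A\alpha\big|\le C\big(|\alpha|^2+d^{-2/3}\big).$$

*Proof.* The left side is bounded by (5), so it suffices to treat $\alpha$ in a fixed neighbourhood of $0$.

Assumption 1, restricted to the class $y=-1$, gives $\mathbb E\sigma'(Z)^8<\infty$. By Hölder's inequality, $|\sigma(s)-\sigma(0)|\le C|s|^{7/8}\exp(s^2/16)$. Thus $|\sigma(s)|\le C\exp(s^2/8)$. Define

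$$H(m,b)=\mathbb E\,\sigma\big(m+\sqrt{1-b}\,Z\big),\qquad m\in\mathbb R,\quad 0\le b\le\rho .$$

Differentiating the Gaussian density shows that $H$ is smooth. Each partial derivative has the form $\mathbb E[\sigma(m+\sqrt{1-b}\,Z)P(Z)]$, for a polynomial $P$ with coefficients bounded on $0\le b\le\rho$. Each is therefore $O(\exp(m^2/4))$. At the origin, this formula gives $\partial_m^2H=2\kappa$ and $\partial_bH=-\kappa$.

By (1), given $y=1$ and $\xi$, the variable $w\cdot x$ is Gaussian with mean $\alpha\cdot\xi$ and variance $1-\rho\alpha_v^2$. Hence

$$\mathbb E[y\,\sigma(w\cdot x)]=\phi(\alpha):=\tfrac12\Big(\mathbb E\,H(\alpha\cdot\xi,\rho\alpha_v^2)-H(0,0)\Big).$$

The function $\phi$ does not depend on $d$. It is $C^3$ near $0$ by dominated convergence, because $\xi$ has sub-Gaussian tails. Since $\mathbb E\xi=0$, its second-order Taylor polynomial is

$$\tfrac\kappa2\big(\mathbb E(\alpha\cdot\xi)^2-\rho\alpha_v^2\big)=\tfrac12\alpha^\top A\alpha .$$

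So $\nabla\phi(\alpha)=A\alpha+O(|\alpha|^2)$.

By (5), the difference quotients of $y\sigma(w\cdot x)$ along great circles are uniformly integrable. We may therefore differentiate under the expectation, which gives $\mathbb Eg(w)=(I-ww^\top)U\nabla\phi(\alpha)$. Consequently

$$\mathbb E\,U^\top g(w)=(U^\top U-\alpha\alpha^\top)\nabla\phi(\alpha)=A\alpha+O\big(|\alpha|^2+d^{-1/3}|\alpha|\big).$$

Finally, $2d^{-1/3}|\alpha|\le|\alpha|^2+d^{-2/3}$. ∎

### A.2 Noise and normalisation

Let $\mathbb E_t$ denote expectation given $w_0,\dots,w_t$. Define the martingale part of the overlaps, and a weight, by

$$M_t=\sum_{s<t}\big(\alpha_{s+1}-\mathbb E_s\alpha_{s+1}\big),\qquad \omega_t=1+\tfrac12h\Lambda t .$$

**Lemma 5.** *We have $\alpha_{t+1}=\alpha_t+hA\alpha_t+hr_t+M_{t+1}-M_t$, where*

$$|r_t|\le C\big(|\alpha_t|^2+\delta|\alpha_t|+d^{-2/3}\big),\qquad \mathbb E\sup_{t\ge0}\frac{|M_t|^2}{\omega_t^2}\le\frac{C\delta}d .$$

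*Proof.* Write $g=g(w_t)$. Since $g\perp w_t$, the denominator in (2) is $N=\sqrt{1+h^2|g|^2}$. Thus $N\alpha_{t+1}=\alpha_t+hU^\top g$, that is,

$$\alpha_{t+1}-\alpha_t=hU^\top g-R,\qquad R=(N-1)\,\alpha_{t+1}.$$

We have $0\le N-1\le h^2|g|^2$. Also, $|\alpha_{t+1}|$ is at most $|\alpha_t|+h|U^\top g|$, and at most $\sqrt2$. Using (5), Cauchy–Schwarz and $hd=\delta$, these two bounds give respectively

$$\mathbb E_t|R|\le Ch\delta\,(|\alpha_t|+h),\qquad \mathbb E_t|R|^2\le Ch^2\delta^2 .$$

The first estimate and Lemma 4 give the bound on $r_t$. The second and (5) give $\mathbb E|M_t|^2\le Ch^2t$.

If $2^k\le\omega_t<2^{k+1}$, then $t\le2^{k+2}/(h\Lambda)$. Apply Doob's inequality, $\mathbb E\max_{s\le t}|M_s|^2\le4\,\mathbb E|M_t|^2$, on each of these ranges:

$$\mathbb E\sup_t\frac{|M_t|^2}{\omega_t^2}\le\sum_{k\ge0}4^{-k}\,Ch^2\,\frac{2^{k+2}}{h\Lambda}\le C'h=\frac{C'\delta}{d}. \qquad ∎$$

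### A.3 Proof of Proposition 1

**Coordinates.** Let $e,f$ be orthonormal eigenvectors of $A$ for $\Lambda,\Lambda'$. The argument is pathwise, so we may choose the sign of $e$ to make $e\cdot\alpha_0\ge0$. Put

$$p_t=e\cdot(\alpha_t-M_t),\qquad q_t=f\cdot(\alpha_t-M_t),\qquad \Delta_t=r_t+AM_t .$$

Lemma 5 and $|1+h\Lambda'|\le1$ give

$$p_{t+1}=(1+h\Lambda)p_t+h\,e\cdot\Delta_t,\qquad |q_{t+1}|\le|q_t|+h|\Delta_t| . \tag{6}$$

Writing $w_0$ as a normalised Gaussian vector shows that $\sqrt d\,\alpha_0$ converges in law to $\mathcal N(0,I_2)$. In particular, $\sqrt d\,p_0$ converges in law to $|Z|$. Collect the small quantities in

$$\zeta=\sup_t\frac{|M_t|}{\omega_t}+|\alpha_0|^2+\delta|\alpha_0|+d^{-2/3}.$$

Since $\delta\to0$, Lemma 5 gives $\sqrt d\,\zeta\to0$ in probability. Hence $\zeta/p_0\to0$ in probability.

Let $\varepsilon=\frac14\min\{|e_i|:e_i\ne0\}$. Let $\ell\in(0,\varepsilon]$ be a constant chosen below, set $\eta_0=\varepsilon\ell$, and fix $\eta\in(0,\eta_0]$. The event

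$$\mathcal G=\{\zeta\le\ell p_0,\ \ |\alpha_0|\le\eta/2\}$$

has probability tending to one. We work on $\mathcal G$, where $0<p_0<\ell$, and take $d$ large enough that $\delta\le\ell$. Let $T=\inf\{t:p_t\ge\ell\}$.

**The induction.** We claim that

$$|\Delta_t|\le\tfrac12\varepsilon\Lambda\,p_t\qquad\text{for all }t<T. \tag{7}$$

Let $t\le T$ be finite, and suppose that (7) holds at all times $s<t$. For those times, (6) gives

$$\tfrac12h\Lambda p_s\le p_{s+1}-p_s\le2h\Lambda p_s,\qquad |q_{s+1}|-|q_s|\le\varepsilon\,(p_{s+1}-p_s). \tag{8}$$

Iterating the lower bound and summing the last inequality, we get

$$p_t\ge p_0\big(1+\tfrac12h\Lambda\big)^t\ge p_0\,\omega_t,\qquad |q_t|\le|\alpha_0|+\varepsilon p_t . \tag{9}$$

It follows that $|M_t|\le\zeta\omega_t\le\ell p_t\le\varepsilon p_t$. Since $\alpha_t=p_te+q_tf+M_t$,

$$|\alpha_t-p_te|\le|\alpha_0|+2\varepsilon p_t . \tag{10}$$

In particular, $|\alpha_t|\le|\alpha_0|+2p_t$. Inserting this into the bound on $r_t$ yields

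$$|\Delta_t|\le K\big(p_t^2+\delta p_t+\zeta\omega_t\big), \tag{11}$$

with a constant $K$ that does not depend on $\ell$ or $\eta$. If $t<T$, the right side is at most $3K\ell p_t$. The choice $\ell=\min\{\varepsilon,\varepsilon\Lambda/(6K)\}$ therefore gives (7) at time $t$. This proves the claim, and with it (9)–(11) for all finite $t\le T$.

**Weak recovery of both spikes.** By (9),

$$T\le1+\frac{\log(\ell/p_0)}{\log(1+h\Lambda/2)}.$$

So $T\le Cd\log d/\delta$ with probability tending to one. For each $i$ with $e_i\ne0$, (10) gives

$$|\alpha_{i,T}|\ge(|e_i|-2\varepsilon)\,p_T-|\alpha_0|\ge2\varepsilon\ell-\eta/2\ge\eta .$$

Thus $\tau_i(\eta)\le T$. By (3), this applies to $u$, and also to $v$ when $\mathbb E[\lambda\nu]\ne0$.

This already proves the recovery bound of Bardone and Goldt. The rest of the appendix identifies the exact threshold.

**The exact time.** Let $\tau=\tau_i(\eta)\le T$. We have $\eta\le|\alpha_\tau|\le\eta/2+2p_\tau$, and $p_\tau\le p_T\le2\ell$ by (8). So $\eta/4\le p_\tau\le2\ell$.

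By (6), (11) and $h\le\delta$, for $s<\tau$,

$$\Big|\log\frac{p_{s+1}}{p_s}-h\Lambda\Big|\le Ch\Big(\delta+p_s+\frac{\zeta\omega_s}{p_s}\Big).$$

The last two terms have bounded sums, by (8) and (9) respectively:

$$h\sum_{s<\tau}p_s\le\frac{2p_\tau}\Lambda,\qquad h\sum_{s<\tau}\frac{\zeta\omega_s}{p_s}\le h\sum_{s\ge0}\frac{1+h\Lambda s/2}{(1+h\Lambda/2)^s}\le\frac5\Lambda .$$

Summing over $s<\tau$, we obtain on $\mathcal G$

$$\big|\Lambda h\tau-\log(1/p_0)\big|\le C_\eta\,(1+\delta h\tau). \tag{12}$$

Since $\log(1/p_0)=\frac12\log d+O_{\mathbb P}(1)$ and $h\tau=O_{\mathbb P}(\log d)$, the proposition follows. ∎

### A.4 Proof of Proposition 2

The event $\{\alpha_{u,0}\alpha_{v,0}>0\}$ has limiting probability $1/2$. Conditioning on it therefore preserves all limiting probabilities equal to $0$ or $1$.

**Sufficiency.** The event $\tau_i(\eta)\le n$ is the same as $\Lambda h\tau_i(\eta)\le\Lambda\theta\delta$. Part (a) follows at once from Proposition 1.

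In (b), suppose $D_d\to+\infty$. Then eventually $\delta\log d\le2\Lambda\theta\delta^2$, which tends to zero. Proposition 1 gives $\Lambda h\tau_i(\eta_0)=\frac12\log d+O_{\mathbb P}(1)$, so $\mathbb P(\tau_i(\eta_0)\le n)\to1$.

**Necessity.** Since $\tau_i(\eta)$ is non-decreasing in $\eta$, it suffices to consider $\eta\le\eta_0$. On $\mathcal G\cap\{\tau_i(\eta)\le n\}$, inequality (12) and $\theta\delta^2\le1$ give

$$\sqrt d\,p_0\ge\exp(-D_d-2C_\eta). \tag{13}$$

Recall that $p_0\le|\alpha_0|$ and that $\sqrt d\,\alpha_0$ is asymptotically standard Gaussian. If $D_d$ is bounded above along a subsequence, then along it (13) fails with probability bounded away from zero, with or without conditioning on matching signs. So weak recovery fails.

If $D_d\to-\infty$, the probability of (13) tends to zero. Hence $\mathbb P(\tau_i(\eta)\le n)\to0$ for every $\eta>0$. ∎
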